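# The Price of Addressing: An Exact Trade-off Between Memory and Support in Deep Message Passing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An addressable global memory replaces a pooled virtual node by $M$ rows that nodes select when they write and read. We determine how many rows are needed to route $n$ associations when keys are drawn afresh for each graph and a query has correlation $\alpha$ with its key. The answer holds for deep networks with arbitrary Lipschitz maps in which every node writes and reads, provided that width and gain are $n^{o(1)}$. Cross-attention slots need $n^{1/\alpha^2+o(1)}$ rows, with or without anchors. If each row may reweight the read by one scalar, its *support*, the exponent drops to exactly $2/(1+\alpha)$. Between these extremes we find the exponent for every dynamic range of the support, and we do the same for reads that compare the query with the row content. One layer attains each exponent, and further layers do not improve it. At weak correlation, the support scalar reduces the number of rows from $\exp(n^{\Omega(1)})$ to $O(n^2)$.

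## 1 Introduction

Message-passing neural networks (MPNNs) lose information when many signals cross a small cut [1], even if all paths are short [2]. Marcoccia [3] addresses this with a global memory that has two properties. It is *addressable*: nodes select rows through nonnegative address maps. It is *support-aware*: a row reports how much mass was written to it. That work shows that slots and bilinear memories both work when every group of sources has an address code agreed in advance.

The semantic routing experiment in [3] has no such codes. Keys are resampled in every graph, and a target sees only a noisy copy of the key it needs. This is the setting in which a memory would have to replace attention. How large must the memory then be? Does support increase its capacity? Can depth make up for missing rows?

Counting arguments cannot settle these questions. A suitably rounded instance occupies $n^{1+o(1)}$ bits, so no bound on the information crossing a cut can require more. We show that the true requirement is a higher power of $n$, and we identify that power.

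**Contributions.**

- **The exact memory exponent.** We determine the number of rows, up to a factor $n^{o(1)}$, as a function of the correlation and of how strongly row contents may reweight a read (Theorem 3.1).
- **A lower bound for deep networks.** The bound is unconditional and holds on random inputs. It allows many heads, persistent rows, node identifiers, local message passing and writes by targets (Theorem 3.2).
- **The value of support.** Support that enters only the retrieved content leaves the exponent unchanged. Support inside the read normalization saves a polynomial factor, and an exponential factor at weak correlation (Section 4).

## 2 Semantic Routing and Deep Addressable Memory

**Semantic routing.** Let $0<\alpha<1$. There are $N\le 5n$ nodes, including $2n$ sources and $2n$ targets. A uniformly random matching pairs $n$ sources with $n$ targets. The remaining sources and targets are decoys.

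Every source and target carries a standard Gaussian key in $\mathbb R^p$. A matched pair $(i,t)$ has keys
$$X_i\quad\text{and}\quad Y_t=\alpha X_i+\sqrt{1-\alpha^2}\,Z_t,$$
with $Z_t$ standard Gaussian. Keys are otherwise independent. Each source also carries an independent uniform label $v_i\in\{\pm1\}$.

Target $t$ outputs $\widehat y_t\in[-1,1]$. The *advantage* is
$$\mathrm{Adv}=\mathbb E[v_i\widehat y_t],$$
where $(i,t)$ is a uniformly chosen matched pair. Predicting $+1$ with probability $(1+\widehat y_t)/2$ gives accuracy $(1+\mathrm{Adv})/2$.

**Networks.** A *head* maps logits $z_k\in\mathbb R$ and values $v_k\in[-1,1]$ to their average and their log-mass:
$$\mathrm{Att}\big((z_k,v_k)_k\big)=\Big(\frac{\sum_k e^{z_k}v_k}{\sum_k e^{z_k}},\ \ln\sum_k e^{z_k}\Big).$$

**Definition 2.1 (Deep addressable memory).** Nodes have states $h_j\in\mathbb R^d$, initialized from their own key and label. The $M$ rows have states $S_m\in\mathbb R^d$, initialized to constants. Each of $L$ layers performs a write and then a read:
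$$S_m^+=\Phi_m\Big(S_m,\ \mathrm{Att}\big((a_{mj}(h_j),\,V_{mj}(h_j,S_m))_j\big)\Big),$$
$$h_j^+=\Psi_j\Big(h_j,\ \mathrm{Att}\big((b_{jm}(h_j)+u_{jm}(h_j,S_m^+),\,U_{jm}(h_j,S_m^+))_m\big)\Big).$$
Each step may use up to $d$ heads. The output $\widehat y_t$ is the first coordinate of the final $h_t$, clipped to $[-1,1]$.

All maps may vary with the layer, the head and their indices. They are $\Lambda$-Lipschitz in the sup norm, with $\Lambda\ge1$, and are otherwise arbitrary. The initialization is $\Lambda$-Lipschitz in the key. We call $(2\Lambda)^L$ the *gain*. A family of networks is *regular* if $d\,(2\Lambda)^L=n^{o(1)}$.

For example, polylogarithmic $d$ and $\Lambda$ allow any depth $L=o(\log n/\log\log n)$.

The address logits $a$ and $b$ are unrestricted in size. The term $u$ is the only way in which a row's current state affects its chance of being read.

**Definition 2.2 (Range, support reads and content reads).** A network has *range* $R$ if $0\le u_{jm}\le\ln R$ everywhere. It has *support reads* if $u_{jm}=u_m(S_m^+)$, so that in each head a row presents the same scalar to all readers. For support reads we also allow $R=\infty$, meaning that $u_m$ is any real number. We call the general case *content reads*.

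**What the definition covers.** Assume bounded payloads and Lipschitz updates.

- *Cross-attention slots* with learned addresses have $u=0$, hence range $1$.
- *Anchored slots* [3] also have range $1$. The anchored average and its log-odds are Lipschitz functions of the two outputs of a write head.
- *Jointly normalized bilinear memories* have support reads. Take $a=\ln\phi^{\rm w}_m$, $b=\ln\phi^{\rm r}_m$ and $u_m=\ln Z_m$, where $Z_m$ is the mass written to row $m$. The map $\ln(\mathrm{ELU}+1)$ is $1$-Lipschitz.
- *Masks* are limits of large negative constant logits. Our bounds do not depend on these constants and pass to the limit.
- *Local message passing* with mean aggregation on any fixed graph costs $N$ extra rows. Each node copies its state to a private row and then reads its neighbors' rows. This does not affect exponents above $1$.

## 3 The Memory Exponent

### 3.1 An exact trade-off

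Define
$$\Gamma(\kappa)=1+\frac{\big(\sqrt{1-\alpha^2}-\sqrt\kappa\big)^2}{\alpha^2},\qquad \kappa_{\rm sup}=\frac{1-\alpha}{1+\alpha},\qquad \kappa_{\rm con}=1-\alpha^2 .$$

**Theorem 3.1 (Rows versus range).** Fix $\alpha\in(0,1)$ and $\delta>0$. Let $p=n^{o(1)}$ with $p/\ln n\to\infty$. Put
$$\gamma=\begin{cases}\Gamma(\min\{\kappa,\kappa_{\rm sup}\})&\text{for support reads, }0\le\kappa\le\infty,\\ \Gamma(\min\{\kappa,\kappa_{\rm con}\})&\text{for content reads, }0\le\kappa<\infty.\end{cases}$$

(i) Every regular family with range at most $n^{\kappa+o(1)}$ and $M\le n^{\gamma-\delta}$ rows has $\mathrm{Adv}\le n^{-\Omega(1)}$.

(ii) Some regular one-layer family with range at most $n^\kappa$ and $M\le n^{\gamma+\delta}$ rows has $\mathrm{Adv}\to1$. Its maps depend on a node's role but not on its identifier.

The endpoints are as follows.

| Read | Exponent $\gamma$ | Rows at $\alpha=1/2$ |
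|---|---|---|
| Range $1$ (slots, anchored slots) | $1/\alpha^2$ | $n^{4+o(1)}$ |
| Support, $\kappa\ge\kappa_{\rm sup}$ | $2/(1+\alpha)$ | $n^{4/3+o(1)}$ |
| Content, $\kappa\ge\kappa_{\rm con}$ | $1$ | $n^{1+o(1)}$ |

The curve $\Gamma$ is the time–space trade-off of Andoni, Laarhoven, Razenshteyn and Waingarten for near neighbor search [4]. Rows take the place of space, and range takes the place of query time. The new content of Theorem 3.1 is that no regular deep network beats this curve, and that support reads follow it exactly as far as $\kappa_{\rm sup}$.

### 3.2 Why depth does not help

Part (i) follows from a bound that holds at every size.

**Theorem 3.2 (Finite-size bound).** There is an absolute constant $C$ with the following property. Let $W\ge\max\{C,\ d,\ (2\Lambda)^L,\ \ln(npM)\}$. If the network has range $R<\infty$, then for all $r,s>1$ with $(r-1)(s-1)\ge\alpha^2$,
$$\mathrm{Adv}\le\frac CW+W^C\left(\frac{\min\{M+n,\ nR\}}{n^{2/(1+\alpha)}}+\frac{M^{1-1/r}R^{1/r}}{n^{1/s}}\right).\tag{1}$$
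If it has support reads, of any range, then
$$\mathrm{Adv}\le\frac CW+W^C\,\frac{M+n}{n^{2/(1+\alpha)}}.\tag{2}$$

The proof starts from a strong form of oversquashing: on almost every input, a state responds to only a few keys. Write $D^{i\leftarrow x}$ for $D$ with its $i$th key replaced by $x$.

**Lemma 3.3 (Few influential keys).** Let $D$ consist of $\nu$ independent standard Gaussian vectors in $\mathbb R^p$, and let $x$ be another. Let $F$ be $G$-Lipschitz in the sup norm, with $G\ge1$, and let $\varepsilon,\beta\in(0,1/2]$. With probability at least $1-\beta$ over $D$,
$$\sum_{i=1}^{\nu}\Pr_x\big(|F(D^{i\leftarrow x})-F(D)|>\varepsilon\big)\le\Big(\frac G\varepsilon\ln\frac{2\nu p}{\beta}\Big)^{O(1)}.$$

The logarithmic dependence on $\beta$ lets us apply the lemma to all states and logits at once.

**Proof sketch of Theorem 3.2.** Take an instance with one matched pair missing. Insert a source key $x$ and, in a separate run, a target key $y$. By Lemma 3.3, each insertion disturbs a given node or row with probability about $1/n$. If $x$ and $y$ are correlated, hypercontractivity bounds the probability that both disturb it by about $n^{-2/(1+\alpha)}$.

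The main step shows that inserting both keys has no effect beyond the two separate runs unless the disturbances meet. This is not automatic. One key could suppress a dominant writer and thereby expose the other. A target could also select a row without changing it. We therefore monitor the leading writers and the leading potential readers of every row, and count a change in either list as a disturbance of the row. This charges all $NM$ node–row interactions to $N+M$ objects and gives (2).

For (1), we allow the disturbances to meet in rows and show that bounded range prevents any node from finding those rows. Full proofs are in Appendices A and B.

### 3.3 A construction that writes the queries

Each row has a random direction. Sources *and targets* write their keys to the rows with which they are unusually well aligned. A row that holds a matching source and target raises its support. A target spreads its address over about $n^\kappa$ rows, and the support moves the read onto those that found a match.

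This works while a row holds at most about one target. The constraint becomes tight at $\kappa_{\rm sup}$, and (2) shows that no other design avoids it. A content read lets each target test the match itself, so it can continue to $\kappa_{\rm con}$. Appendix C gives the details.

**Scope and trade-offs.** The gain assumption excludes decoding a polynomially small signal, for instance by taking its sign. Some restriction on decoding is needed, since an exact real number can encode an entire input [5]. The theorem does not cover signed attention weights with large cancellations, or write queries computed from row states. The lower bound uses Gaussian keys and decoys. We do not prove it for perfect matchings.

## 4 What Support Buys

Theorem 3.1 distinguishes two uses of support. Anchored slots add it to the row content, which lets a target recover multiplicities [3]. They still have range $1$, so they need $n^{1/\alpha^2-o(1)}$ rows. Adding a learned support to the read *logit* brings the exponent below $2$ for every $\alpha$. Up to range $n^{\kappa_{\rm sup}}$, this one scalar achieves the same exponent as a full comparison between query and content.

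The gap widens as the correlation weakens.

**Corollary 4.1 (Exponential separation).** There is an absolute $c>0$ with the following property. Let $\alpha=n^{-c}$ and $p=\lceil n^{2c}\ln^2n\rceil$, and consider networks whose width and gain are at most $n^{3c}$. One layer with support reads and $4n^2$ rows achieves $\mathrm{Adv}\to1$. Every network of range $1$ with at most $\exp(n^{2c})$ rows has $\mathrm{Adv}\le n^{-\Omega(1)}$.

## 5 Related Work

**Oversquashing and recall.** Sensitivity bounds for MPNNs are studied in [6]. Counting and communication arguments give memory bounds for Two-Radius [2, 3], recurrent recall [7] and multi-layer kernel attention [8]. These bounds cannot exceed the input size. Ghriss and Chakraborty [9] analyze nonnegative linear attention through packings. Opazo [5] proves exponential worst-case feature bounds for one kernel-attention layer with restricted decoders, and uses transcript counting for several layers. Our bounds exceed the input size for deep networks on random inputs, and their exponents are exact.

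**Near neighbor search.** Our random addresses are locality-sensitive filters [10], with the asymmetric thresholds of [4]. The latter paper proves $\Gamma$ optimal for list-of-points data structures, and proves the endpoint $1/\alpha^2$ for one or two cell probes. Its use of hypercontractivity builds on [11], whose bounds weaken as the number of probes grows. The exponent $2/(1+\alpha)$ is Dubiner's exponent for finding a correlated pair by bucketing [12]. Algebraic algorithms beat it at small $\alpha$ [13], so it is not a barrier for general computation. Our proof extracts a bucketing structure from a network that is not assumed to have one.

**Sensitivity methods.** Following a planted object through low-sensitivity gates is Rossman's method for constant-depth circuits [14]. A bound on circuit size would not suffice here, since $n$ rows already involve $n^2$ logits, enough to compare all pairs. Lemma 3.3 adapts the degree–sensitivity argument of Nisan and Szegedy [15].

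## 6 Discussion and Conclusion

With fresh and noisy keys, an addressable memory needs far more rows than storage alone would require. For regular networks, the exponent is set by how much row contents may influence the read, and depth leaves it unchanged. When all $NM$ logits are evaluated, slots and bilinear memories therefore cost polynomially more than dense attention on this task.

The construction suggests letting targets write, letting rows test for a match, and putting the result inside the read normalization. We leave open whether training finds this mechanism. We also leave open whether the plain bilinear memory, which obeys (2) but has no row nonlinearity, attains $2/(1+\alpha)$.

## Appendix A. Proof of Lemma 3.3

Put $\tau=\beta/(5\nu)$. Choose $1\le B=O(\sqrt{\ln(\nu p/\tau)})$ such that $\Pr(\|D\|_\infty>B)\le\tau$ and $\mathbb E\|D\|_\infty^2\le B^2$.

**Polynomial approximation.** Let $\delta=\varepsilon/(12GB)$, let $D'$ be an independent copy of $D$, and set
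$$\widetilde F(D)=\mathbb E_{D'}F\big(\sqrt{1-\delta^2}\,D+\delta D'\big).$$
This function is $G$-Lipschitz. When $\|D\|_\infty\le B$, we have $|F-\widetilde F|(D)\le2G\delta B=\varepsilon/6$.

The function $F$ is also $G$-Lipschitz in the Euclidean norm, so the Gaussian Poincaré inequality gives $\operatorname{Var}F\le G^2$. Smoothing multiplies the degree-$j$ Hermite component by $(1-\delta^2)^{j/2}$. Let $P$ be the Hermite truncation of $\widetilde F$ at degree
$$J=\big\lceil\delta^{-2}\ln\big(36G^2/(\tau\varepsilon^2)\big)\big\rceil .$$
Then $\mathbb E(\widetilde F-P)^2\le\tau\varepsilon^2/36$. Hence $\Pr(|\widetilde F-P|>\varepsilon/6)\le\tau$ and $\Pr(|F-P|>\varepsilon/3)\le2\tau$.

**Resampling.** Let $D_\theta$ replace each key of $D$ by the corresponding key of $D'$, independently with probability $\theta$. For fixed $D$, put
$$\varphi(\theta)=\mathbb E\big[(P(D_\theta)-P(D))^2\mid D\big].$$
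Each monomial of the square involves at most $2J$ keys, so $\varphi$ is a polynomial of degree at most $2J$. It is nonnegative on $[0,1]$, and
$$\varphi'(0)=\sum_i\mathbb E_x\big(P(D^{i\leftarrow x})-P(D)\big)^2 .$$

Markov's inequality for polynomials gives $|\varphi'|\le8J^2\max_{[0,1]}\varphi$ on $[0,1]$. Thus $\varphi$ is at least half its maximum on an interval of length $1/(16J^2)$, and
$$\varphi'(0)\le256J^4\int_0^1\varphi .$$

Define
$$H(D)=(\widetilde F-P)^2(D)+\int_0^1\mathbb E\big[(\widetilde F-P)^2(D_\theta)\mid D\big]\,d\theta .$$
Since $D_\theta$ has the law of $D$, we have $\mathbb EH\le\tau$. Split $P(D_\theta)-P(D)$ into $\widetilde F(D_\theta)-\widetilde F(D)$ and two approximation errors. When $\|D\|_\infty\le B$, this gives $\int_0^1\varphi\le12G^2B^2+3H(D)$.

**Conclusion.** Except with probability $3\tau+2\nu\tau\le\beta$, all of the following hold:
$$\|D\|_\infty\le B,\qquad |\widetilde F-P|(D)\le\frac\varepsilon6,\qquad H(D)\le1,\qquad \sum_i\Pr_x\Big(|F-P|(D^{i\leftarrow x})>\frac\varepsilon3\Big)\le1 .$$
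For such $D$, a change of more than $\varepsilon$ in $F$ implies either an event counted in the last sum or a change of more than $\varepsilon/3$ in $P$. The sum in the lemma is therefore at most
$$1+9\varepsilon^{-2}\cdot256J^4(12G^2B^2+3),$$
which has the stated form. ∎

## Appendix B. Lower-Bound Proofs

Throughout B.1–B.4, implied constants are absolute. Let $\varepsilon=W^{-C_0}$, where $C_0$ is fixed in Lemma B.2. The constant $C$ is chosen last. Both (1) and (2) are trivial if $W^C\ge n$. We may therefore assume that each quantity of size $W^{O(1)}$ below is less than $n$.

### B.1 Four runs

Sample the labels, a uniform matching of size $n-1$, and the keys of these pairs. Condition on all of them. The other $n+1$ sources and $n+1$ targets are *free*. Let $D$ assign independent standard Gaussian keys to the free nodes.

Independently choose a uniform free source $i$, a uniform free target $t$, and an $\alpha$-correlated pair of keys $(x,y)$. Consider four runs of the network:

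- Run $00$ uses $D$.
- Run $10$ replaces the key of $i$ by $x$.
- Run $01$ replaces the key of $t$ by $y$.
- Run $11$ makes both replacements.

Run $11$ is a task instance with a uniformly chosen matched pair $(i,t)$. Run $01$ does not depend on $i$. Averaging over $i$ and then over the labels gives
$$\mathbb E[v_i\widehat y_t(01)]\le\mathbb E\big|\text{mean of the free labels}\big|\le n^{-1/2}.\tag{3}$$
It remains to compare $\widehat y_t(11)$ with $\widehat y_t(01)$.

We use Nelson's Gaussian hypercontractivity in its two-function form [16]. If $f,g$ take values in $[0,1]$, and $r,s>1$ satisfy $(r-1)(s-1)\ge\alpha^2$, then
$$\mathbb E[f(x)g(y)]\le(\mathbb Ef)^{1/s}(\mathbb Eg)^{1/r}.\tag{4}$$
Given $D$, this also applies to functions $f(i,x)$ and $g(t,y)$, by averaging over $i$ and $t$ first.

A head is $3$-Lipschitz in its logits and values. Hence every state, logit and log-mass is a $W^{O(1)}$-Lipschitz function of $D$.

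### B.2 Disturbed nodes and rows

For a read head, let $\lambda_j$ be the log-mass at node $j$ and let $w_{jm}$ be its normalized weights. Put
$$c_{jm}=b_{jm}-\lambda_j,\qquad \rho_{jm}=\frac{e^{b_{jm}}}{\sum_{m'}e^{b_{jm'}}}.$$
Then $w_{jm}=e^{c_{jm}+u_{jm}}$. If the range is finite, then $u\ge0$ gives $e^{c_{jm}}\le\rho_{jm}$.

The following definitions compare runs $00$ and $10$, and range over all layers and heads. The definitions for $y$ compare $00$ and $01$ in the same way.

- $E_x$ is the set of rows whose state moves by more than $\varepsilon$ at some layer.
- $I_x$ is the set of *disturbed nodes*. It contains $j$ if some state or read log-mass of $j$ moves by more than $\varepsilon$, or if $\sum_{m\in E_x}w_{jm}(00)>\varepsilon$ in some read head.
- $T_x=\sum_{\text{read heads}}\sum_j\sum_{m\in E_x}\big(w_{jm}(00)+w_{jm}(10)\big)$.

Row $m$ has one *list* $(a_{mj})_j$ for each write head and one list $(c_{jm})_j$ for each read head. Fix an integer $K$. The *leaders* of a list are the nodes with its $K$ largest entries in run $00$, with ties broken by index. The list is *steady under $x$* if:

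1. no leader is in $I_x$;
2. each leader's entry moves by at most $1/(2K)$;
3. the sum of the $K$ largest entries, recomputed in each run, moves by at most $1/2$.

The set $A_x$ of *disturbed rows* consists of $E_x$ and all rows with a list that is not steady.

Let $z$ be a steady list, and let $z_*$ be its $K$th largest entry in run $00$. Then
$$z_j(00)\le z_*\quad\text{and}\quad z_j(10)\le z_*+1\qquad\text{for all }j\in I_x.\tag{5}$$
The first inequality holds because $j$ is not a leader. For the second, replace the last leader by $j$. In run $10$, the resulting $K$ entries exceed the old top sum by at least $z_j(10)-z_*-1/2$. By condition 3, this excess is at most $1/2$.

**Lemma B.1 (Disturbance is rare).** There are $q,k=W^{O(1)}$ such that, with $K=\lceil q/\varepsilon\rceil$:

(a) $\Pr(|I_x|+T_x>q)\le1/W$.

(b) Outside a set of $D$ of probability $2/n$, each node and each row is disturbed by $x$ with conditional probability at most $k/n$.

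The same holds for $y$.

*Proof.* Apply Lemma 3.3 to all state coordinates and read log-masses. There are $(nMW)^{O(1)}$ of them, so a union bound needs only $\ln(1/\beta)=O(W)$. Outside a set of $D$ of probability $1/n$, each moves by more than $\varepsilon$ with conditional probability at most $W^{O(1)}/n$.

A node or row has $O(dL)=O(W^2)$ such quantities. Hence $\Pr(m\in E_x\mid D)\le W^{O(1)}/n$ for every $m$. The weights $w_{jm}(00)$ are determined by $D$ and sum to one. Thus $\sum_{m\in E_x}w_{jm}(00)$ has conditional mean at most $W^{O(1)}/n$. Markov's inequality gives $\Pr(j\in I_x\mid D)\le W^{O(1)}/n$.

Given $i$, the inputs of runs $00$ and $10$ are exchangeable, and exchanging them preserves $E_x$. The two halves of $T_x$ therefore have the same mean. Summing over $N\le5n$ nodes and including the exceptional $D$ gives $\mathbb E(|I_x|+T_x)\le W^{O(1)}$. This proves (a). Nothing so far depends on $K$.

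Now fix $K$. Apply Lemma 3.3 to all list entries with threshold $1/(2K)$, and to all top sums with threshold $1/2$. These functions are $W^{O(1)}$-Lipschitz, and we discard a further set of $D$ of probability $1/n$. The leaders are determined by $D$. A union bound over the $K$ leaders of each of a row's lists proves (b). ∎

### B.3 Separate disturbances do not interact

**Lemma B.2.** Suppose that
$$|I_x|+T_x\le q,\qquad |I_y|+T_y\le q,\qquad I_x\cap I_y=\emptyset,\tag{6}$$
and that one of the following holds.

**(S)** The reads are support reads and $A_x\cap A_y=\emptyset$.

**(R)** The range is $R<\infty$, and in every read head
$$R\sum_{m\in A_x\cap A_y}\rho_{jm}(00)\le\varepsilon\quad\text{for all }j,\tag{7}$$
$$R\sum_{m\in A_x}\rho_{jm}(01)\le\varepsilon\quad\text{for }j\in I_y,\qquad R\sum_{m\in A_y}\rho_{jm}(10)\le\varepsilon\quad\text{for }j\in I_x.\tag{8}$$

If $C_0$ is a large enough absolute constant, then $\|h_j(11)-h_j(01)\|_\infty\le1/W$ at every layer for all $j\notin I_x$.

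*Proof.* We maintain the following invariant for some $\Delta\ge\varepsilon$:

> A node or row not disturbed by $x$ has states within $\Delta$ in runs $11$ and $01$. A node or row not disturbed by $y$ has states within $\Delta$ in runs $11$ and $10$.

Initially it holds with $\Delta=\varepsilon$, since each initial state depends on at most one key. We show that a write or read multiplies $\Delta$ by $O(\Lambda^2)$. The final error is then $O(\Lambda^2)^{2L}\varepsilon\le W^{C_1}\varepsilon$, where $C_1$ does not depend on $C_0$. We take $C_0=C_1+1$.

Put $\eta=\Lambda\Delta$, which stays below $1/W$. By symmetry, it suffices to compare runs $11$ and $01$.

*Comparing two heads.* Suppose that logits and values in the two runs differ by $O(\eta)$ outside an index set $\mathcal B$, and that
$$\sum_{k\in\mathcal B}\big(e^{z_k(11)}+e^{z_k(01)}\big)\le O(\eta)\sum_ke^{z_k(01)}.\tag{9}$$
Then the outputs differ by $O(\eta)$. Indeed, deleting $\mathcal B$ changes each output by $O(\eta)$, and the Lipschitz bound applies to the remaining indices. The updated states then differ by $O(\Lambda\eta)$, as required. So it suffices to find such a set $\mathcal B$ for each head.

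*Write at a row $m\notin A_x$.* Take $\mathcal B=I_x$. Outside $\mathcal B$, the invariant applies. A node $j\in I_x$ is not in $I_y$. Its logits in runs $11$ and $01$ are therefore within $\eta$ of those in runs $10$ and $00$, respectively. By (5), the left side of (9) is $O(qe^{z_*})$.

At least $K-q\ge K/2$ leaders are outside $I_y$. Each contributes at least $e^{z_*-\eta}$ in run $01$. Since $q/K\le\varepsilon$, (9) holds.

*Read at a node $j\notin I_x$.* Let
$$P_m=e^{z_m(11)-\lambda_j(01)}+e^{z_m(01)-\lambda_j(01)},$$
where $z_m=b_{jm}+u_{jm}$. We need $\sum_{m\in\mathcal B}P_m=O(\eta)$. If the range is finite, the invariant at $j$ gives
$$P_m=O(R)\,\rho_{jm}(01).\tag{10}$$

Let $\mathcal B_0=(E_x\setminus A_y)\cup(A_x\cap A_y)$. Every row outside $\mathcal B_0$ has states within $3\Delta$ in runs $11$ and $01$. For $m\notin A_x$, this is the invariant. Otherwise $m\notin A_y\cup E_x$, and we compare the runs in the order $11,10,00,01$. There are three cases.

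*Case 1: $j\notin I_y$.* Take $\mathcal B=\mathcal B_0$. Under (S), the set $A_x\cap A_y$ is empty. Under (R), it contributes $O(\varepsilon)$ by (7) and (10), because $\rho_{jm}(01)=O(\rho_{jm}(00))$.

For $m\in E_x\setminus A_y$, neither $j$ nor $m$ is disturbed by $y$. Also, $\lambda_j$ varies by at most $2\varepsilon$ among runs $00$, $10$ and $01$. Hence
$$P_m=O\big(w_{jm}(10)+w_{jm}(00)\big).$$
Since $j\notin I_x$, we have $\sum_{m\in E_x}w_{jm}(00)\le\varepsilon$. For $m\notin E_x$, we have $w_{jm}(10)\ge e^{-3\eta}w_{jm}(00)$. Therefore
$$\sum_{m\in E_x}w_{jm}(10)\le1-e^{-3\eta}(1-\varepsilon)\le4\eta,$$
and (9) follows.

*Case 2: $j\in I_y$ and (R) holds.* Take $\mathcal B=A_x$ and combine (8) with (10).

*Case 3: $j\in I_y$ and (S) holds.* Take $\mathcal B=\mathcal B_0=E_x$. A row $m\in E_x$ is not disturbed by $y$, so
$$P_m=O(1)\,e^{c_{jm}(01)}\big(e^{u_m(10)}+e^{u_m(00)}\big).$$
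Its list $(c_{j'm})_{j'}$ is steady under $y$, and at least $K/2$ of the leaders lie outside $I_x$. By (5) applied to $y$,
$$e^{c_{jm}(01)}\le\frac{O(1)}K\sum_{j'\notin I_x}e^{c_{j'm}(00)}.$$

For $j'\notin I_x$, the entry $c_{j'm}$ moves by at most $2\eta$ between runs $00$ and $10$. Since $u_m$ is the same for all readers, it follows that
$$P_m\le\frac{O(1)}K\sum_{j'}\big(w_{j'm}(10)+w_{j'm}(00)\big).$$
Summing over $m\in E_x$ gives $O(T_x/K)=O(\varepsilon)$. ∎

### B.4 Proof of Theorem 3.2

Fix $D$ for which Lemma B.1(b) holds for both $x$ and $y$. By (4) with $r=s=1+\alpha$, each node or row is disturbed by both keys with probability at most
$$\pi=(k/n)^{2/(1+\alpha)}.$$
Thus $I_x\cap I_y\ne\emptyset$ has probability at most $N\pi$, and $A_x\cap A_y\ne\emptyset$ has probability at most $M\pi$. This bounds the failure probability of (S).

Condition (7) holds whenever $A_x\cap A_y=\emptyset$. Also, the sum of its left sides over all nodes and heads has mean at most $dLNR\pi$. So (7) fails with probability at most
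$$\min\{M,\ dLNR/\varepsilon\}\,\pi .$$

For (8), define
$$g_m(t,y)=\mathbf 1\{|I_y|\le q\}\,\min\Big\{1,\ \frac R\varepsilon\sum_{\text{read heads}}\ \sum_{j\in I_y}\rho_{jm}(01)\Big\}.$$
Then $\sum_mg_m\le dLqR/\varepsilon$. If $|I_y|\le q$ and the first half of (8) fails, then $\sum_{m\in A_x}g_m\ge1$. By (4) and Hölder's inequality, this has probability at most
$$\sum_m\mathbb E\big[\mathbf 1\{m\in A_x\}\,g_m\big]\le\Big(\frac kn\Big)^{1/s}\sum_m(\mathbb Eg_m)^{1/r}\le\Big(\frac kn\Big)^{1/s}M^{1-1/r}\Big(\frac{dLqR}\varepsilon\Big)^{1/r}.$$
The second half of (8) is symmetric.

The exceptional $D$ and the failure of the size bounds in (6) have total probability $O(1/W)$. The target $t$ is independent of $I_x$, so $\Pr(t\in I_x)\le q/n+1/W=O(1/W)$.

Outside these events, Lemma B.2 gives $|\widehat y_t(11)-\widehat y_t(01)|\le1/W$. Adding (3) and the failure probabilities proves (1) using (R), and (2) using (S). ∎

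### B.5 Proof of Theorem 3.1(i)

It suffices to show that the factor multiplying $W^C$ is $n^{-\Omega(1)}$. We can then take $W=n^c$ for a small $c>0$.

For support reads with $\kappa\ge\kappa_{\rm sup}$, use (2) and the identity $\Gamma(\kappa_{\rm sup})=2/(1+\alpha)$. In all other cases, use (1).

The first fraction in (1) is polynomially small. If $\kappa<\kappa_{\rm sup}$, use $nR\le n^{1+\kappa+o(1)}$ and $1+\kappa_{\rm sup}=2/(1+\alpha)$. Otherwise $\gamma\le2/(1+\alpha)$, and we use $M+n$.

For the second fraction, take $r=1+\alpha^2/(s-1)$. The fraction is polynomially small whenever
$$\gamma-\delta<\frac1{\alpha^2}\Big(1-\frac{1-\alpha^2}s-\kappa(s-1)\Big).$$
The supremum of the right side over $s>1$ is $\Gamma(\min\{\kappa,\kappa_{\rm con}\})=\gamma$. For $0<\kappa<\kappa_{\rm con}$, it is attained at $s=\sqrt{(1-\alpha^2)/\kappa}$. It is approached as $s\to\infty$ when $\kappa=0$, and as $s\to1$ when $\kappa\ge\kappa_{\rm con}$. ∎

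## Appendix C. Construction Proofs

### C.1 Proof of Theorem 3.1(ii)

**Parameters.** First let $\kappa>0$. Let $\kappa_{\max}$ be $\kappa_{\rm sup}$ or $\kappa_{\rm con}$, according to the type of read. Choose $0<\kappa'<\min\{\kappa,\kappa_{\max}\}$ and then a small $\zeta>0$. Set
$$\sigma=1+2\zeta,\qquad \sqrt\tau=\frac{\sqrt\sigma-\sqrt{(1-\alpha^2)\kappa'}}\alpha,\qquad M=\lceil n^{\tau+\kappa'+\zeta}\rceil,\qquad R=n^{\kappa'+2\zeta}.$$
Then $\alpha\sqrt\tau<\sqrt\sigma$ and $\alpha\sqrt\sigma<\sqrt\tau$. For support reads and small $\zeta$, we also have $\tau>\sigma$.

As $\zeta\to0$, $\tau+\kappa'\to\Gamma(\kappa')$. We can therefore arrange $M\le n^{\gamma+\delta}$ and $R\le n^\kappa$.

**The network.** Draw independent addresses $g_m\sim\mathcal N(0,I_p/p)$. The *score* of a key in row $m$ is its inner product with $g_m$. Sources have threshold $\theta_S=\sqrt{2\sigma\ln n}$, and targets have threshold $\theta_T=\sqrt{2\tau\ln n}$. A node *passes* in a row if its score is at least its threshold minus $1$. It *passes strongly* if its score is at least its threshold plus $1$.

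Let $\beta=\ln^2n$. Each row takes one average over sources and one over targets. Each average uses logits $\beta\cdot\text{score}$ and a zero-valued anchor at logit $\beta\cdot\text{threshold}$. Nodes of other roles get logit $0$ and value $0$. Key coordinates are clipped at $\pm\ln n$ and rescaled to serve as values.

The row obtains averages $(\widehat X_m,\widehat v_m)$ and $\widehat Y_m$. Nodes that do not pass have total weight at most $Ne^{-\beta}$ in them.

A target with key $Y_t$ reads with
$$b_{tm}=\beta\min\{\langle g_m,Y_t\rangle-\theta_T,\,0\},\quad u_{tm}=\ln R\cdot\mathrm{clip}_{[0,1]}\Big(\frac{4\chi_m}\alpha-2\Big),\quad U_{tm}=\mathrm{clip}_{[-1,1]}(3\widehat v_m),$$
and outputs the average. The match score is $\chi_m=\langle\widehat X_m,\widehat Y_m\rangle/p$ for support reads and $\chi_m=\langle\widehat X_m,Y_t\rangle/p$ for content reads.

Since $p/\ln M\to\infty$, all addresses have norm at most $2$ with probability $1-o(1)$. In that case $d=O(p)$ and $\Lambda=(p\ln n)^{O(1)}$, so the family is regular.

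**Collisions.** With probability $1-o(1)$, no key is clipped and every entry of the keys' Gram matrix, divided by $p$, is within $o(1)$ of its mean given the matching. Condition on such keys and fix a matched pair $(i,t)$.

Rows are now independent. Within a row, the scores of a bounded number of nodes are Gaussian with covariance $\Sigma+o(1)$. Here $\Sigma$ has unit diagonal, entry $\alpha$ for matched pairs, and zero elsewhere.

We use the standard Gaussian tail estimate. Let $\mathcal O$ be a product of half-lines. The probability that the scores lie in $\sqrt{2\ln n}\,\mathcal O$, with endpoints shifted by $O(1)$, is $n^{-Q+o(1)}$, where $Q=\min_{z\in\mathcal O}z^\top\Sigma^{-1}z$.

Passing, or passing strongly, thus has exponent $\sigma$ for a source and $\tau$ for a target. For a matched pair it has exponent
$$\tau+\frac{(\sqrt\sigma-\alpha\sqrt\tau)^2}{1-\alpha^2}=\tau+\kappa'.$$
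Exponents add over unrelated nodes and pairs. Hence, with probability $1-o(1)$:

1. Target $t$ passes in at most $n^{\kappa'+3\zeta/2}$ rows, by Markov's inequality.
2. Both $i$ and $t$ pass strongly in some row. The number of such rows is binomial with mean $n^{\zeta+o(1)}$.
3. No row has $i$, $t$ and another source passing. The expected number of such rows is at most $n^{1+\zeta-\sigma+o(1)}=o(1)$.
4. For support reads, no row has $i$, $t$ and another target passing, and no row has $t$ and another matched pair passing. Each expected number is at most $n^{1+\zeta-\tau+o(1)}=o(1)$.

**The read.** Consider a row in which $t$ passes and $u_{tm}>0$, so that $\chi_m>\alpha/2$. Unmatched keys contribute $o(1)$ to $\chi_m$. For support reads, item 4 also rules out contributions from other matched pairs. Thus source $i$ has write weight at least $1/2-o(1)$, and in particular it passes. Item 3 then gives $U_{tm}=v_i$.

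The row in item 2 has $b_{tm}=0$ and $\chi_m=\alpha+o(1)$, so its unnormalized read weight is $R$. Rows in which $t$ passes and $u_{tm}=0$ have total weight $o(R)$, by item 1. Rows in which $t$ does not pass have total weight at most $MRe^{-\beta}=o(1)$.

Hence $\widehat y_t=v_i+o(1)$ with probability $1-o(1)$. Averaging gives a fixed choice of addresses, all of norm at most $2$, with $\mathrm{Adv}\to1$.

**Range one.** For $\kappa=0$, choose $\tau$ slightly above $1/\alpha^2$. Then choose $\zeta$ small enough that $\sigma=1+2\zeta<\alpha^2\tau$ and
$$\zeta<\omega:=\frac{(\alpha\sqrt\tau-\sqrt\sigma)^2}{1-\alpha^2}.$$
Use the same network with $M=\lceil n^{\tau+\zeta}\rceil$ and $u=0$.

The event that $t$ passes while $i$ does not pass strongly has exponent $\tau+\omega$. The event that $t$ and a given other source pass has exponent $\tau+\sigma$. By a union bound, with probability $1-o(1)$ neither type of event occurs in any row. Every row in which $t$ passes then has value $v_i$.

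With probability $1-o(1)$, target $t$ also passes strongly in some row. That row has read weight $1$, while rows in which $t$ does not pass have total weight $o(1)$. Again $\mathrm{Adv}\to1$. ∎

### C.2 Proof of Corollary 4.1

Let $c=1/(24C)$ and $W=n^{3c}$, so that $W^C=n^{1/8}$. Apply (1) with $R=1$, $s=2$ and $r=1+\alpha^2$. If $M\le\exp(n^{2c})$, then $M^{1-1/r}\le M^{\alpha^2}\le e$, and $\ln(npM)\le W$ for large $n$. Both fractions in (1) are $O(n^{-1/2})$, which proves the lower bound.

For the upper bound, use identifiers to give each source–target pair $(i,t)$ its own row. The row copies both keys and the label $v_i$, and computes $\chi=\langle X_i,Y_t\rangle/p$. It sets its support as in C.1, with $R=n^2$.

With probability $1-o(1)$, all these normalized inner products are within $O(\sqrt{\ln n/p})=o(\alpha)$ of their means. Target $t$ reads only its own $2n$ rows. The matched row has weight $n^2$ and every other row has weight $1$, so $\widehat y_t=v_i+o(1)$. The width is $O(p)$ and $\Lambda=O(\alpha^{-1}\ln^3n)$, so width and gain are at most $n^{3c}$ for large $n$. ∎
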